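# Path-following methods for total variation denoising take Θ(log^{3/2} m) Newton steps at a fixed noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anisotropic total variation denoising of an image with $m$ pixels is a convex quadratic program, for which the classical interior point bounds are polynomial in $m$. We find the true order when the data carry independent Gaussian or uniform noise and the ratio of the noise level to the regularization weight is fixed. For every clean image, with high probability, a short-step method halves the barrier parameter every $O(\sqrt{\log m})$ Newton steps. If the image has polynomially bounded amplitude, the method yields the exact minimizer in $O(\log^{3/2}m)$ steps. Conversely, every feasible method that takes damped primal-dual Newton steps in a fixed two-sided wide neighbourhood needs $\Omega(\log^{3/2}m)$ steps to bring the barrier parameter from $1$ to $1/m$, whatever its stepsizes and centering parameters. This lower bound holds with high probability for every bounded image under Gaussian noise, and for a suitable bounded image under uniform noise.

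**Key-words:** interior point methods, predictor-corrector methods, image denoising, smoothed complexity, lower bounds

## 1 Introduction

Let $V$ be the $N\times N$ grid of pixels, with edges between horizontal and vertical neighbours, and let $m=N^2$. An unknown image $x^*$ is observed as $z=x^*+\eta$. The $\eta_i$ are independent, and are either all Gaussian $\mathcal N(0,\sigma^2)$ or all uniform on $[-\sigma,\sigma]$. The restored image $\bar x$ solves

$$\min_{x}\ \tfrac12\sum_i(x_i-z_i)^2+\lambda\sum_{\text{edges }ij}|x_i-x_j|. \tag{1}$$

By scaling we take $\lambda=1$. The noise level $\sigma>0$ is arbitrary, but stays fixed as $N$ grows.

Pola and Sagastizábal [12] solve (1) by a predictor-corrector method in a wide neighbourhood of the central path. Their guarantee is $O(m^{3/2})$ iterations per halving of the barrier parameter $\mu$, far more work than their running times suggest. We ask how many Newton steps a noisy image really requires. The following answers hold with probability $1-O(1/m)$.

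- For every $x^*$, a short-step method needs $O(\sqrt{\log m})$ steps per halving of $\mu$. The method of [12], from a feasible start, needs $O(\log m)$. Once $\mu$ is polynomially small, rounding gives $\bar x$ exactly.
- No feasible method built on the Newton system and the neighbourhood of [12] goes from $\mu\ge1$ to $\mu\le1/m$ in fewer than $c\log^{3/2}m$ steps. Here $x^*$ is any bounded image if the noise is Gaussian, and a particular bounded image if it is uniform.

The classical bound is $O(\sqrt m)$ steps per halving [10]. Smoothed analysis of linear programming [8] controls the number of halvings but keeps the square root. Much smaller counts were anticipated heuristically in [11]. The lower bounds of [3, 13] concern specially built instances; the idea of counting bends of the central path comes from [3, 4]. In our setting the noise itself creates the bends.

The level sets of $\bar x$ are minimum cuts [5, 9], that is, ground states of a random field Ising model. Ding and Xia [7] and Aizenman, Harel and Peled [1] proved exponential decay of boundary influence in this model for Gaussian fields of constant mean. We need an arbitrary mean, so we prove the required version as a tool. That proof uses the surface tension identity of Aizenman and Peled [2] and, like [7], compares ground states at shifted fields.

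Section 2 describes the methods. Section 3 bounds the regions where $\bar x$ is nearly constant. Sections 4 and 5 contain the upper and the lower bound.

Products of vectors are componentwise, and $h(X)=\sum_{i\in X}h_i$. The letters $c,C$ denote positive constants that depend only on the noise law, on the parameter $\nu$ below, and in Section 5 on a bound for $\|x^*\|_\infty$. We write $a\asymp b$ for $cb\le a\le Cb$, and assume $m$ large.

## 2 Newton steps in a wide neighbourhood

Each edge gives two arcs $ij$ and $ji$. Split $x_i-x_j$ into nonnegative parts $y_{ij}$ and $y_{ji}$. The optimality conditions of the resulting quadratic program are

$$x_i+\sum_jp_{ij}=z_i,\qquad p_{ij}=-p_{ji},\qquad s_{ij}=1-p_{ij},\qquad y_{ij}-y_{ji}=x_i-x_j, \tag{2}$$

together with $y,s\ge0$ and $ys=0$. An optimal multiplier $\bar p$ satisfies $|\bar p|\le1$ and $\bar p_{ij}(\bar x_i-\bar x_j)=|\bar x_i-\bar x_j|$.

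**Definition 1.** Fix $\nu\in(0,1)$.

- The neighbourhood $\mathcal N_\nu$ consists of the $(x,p,y,s,\mu)$ that satisfy (2), with $y,s,\mu>0$ and $\nu\mu\le ys\le\mu/\nu$. Such a point is *central* if $ys=\mu$ on every arc.
- A *Newton step* with parameters $\gamma\in[0,1]$ and $\theta\in(0,1]$ solves $s\,dy+y\,ds=\gamma\mu-ys$ together with the homogeneous form of (2). It moves by $\theta$ times this direction and sets $\mu^+=(1-\theta+\theta\gamma)\mu$.
- A *run* is a sequence of points of $\mathcal N_\nu$ linked by Newton steps. The parameters may be chosen in any way. □

This is the algorithmic pattern of [12, §2] for feasible points. A Newton step from $\mathcal N_\nu$ satisfies

$$y^+s^+=(1-\theta)ys+\theta\gamma\mu+\theta^2dy\,ds, \tag{3}$$

$$\frac{y^+}{y}+\frac{s^+}{s}=2-\theta+\frac{\theta\gamma\mu}{ys}\in[1,\,2+1/\nu]. \tag{4}$$

Also, $y_{ij}s_{ij}+y_{ji}s_{ji}=y_{ij}+y_{ji}-p_{ij}(x_i-x_j)$. Hence in $\mathcal N_\nu$

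$$p_{ij}(x_i-x_j)\ge|x_i-x_j|-2\mu/\nu. \tag{5}$$

We analyse two methods. Both stop when $\mu\le\mu_\infty$.

**Short-step algorithm (SS)**

STEP 0. Let $\tau=c_0/\sqrt{\log m}$, with $c_0$ a small constant. Set $\mu=1+\|z\|_\infty/\tau$, $x=z$, $p=0$ and $y_{ij}=\mu+(z_i-z_j)/2$.

STEP 1. Take the Newton step with $\theta=1$ and $\gamma=1-\tau$, and repeat. □

**Predictor-corrector algorithm (PCIP)** ([12], with the rule called STEP 3′ there)

STEP 1. Take the step with $\gamma=1$ and $\theta=\min\{1,(1-\nu)\mu/(2\|dy\,ds\|_\infty)\}$.

STEP 2. Take the step with $\gamma=0$ and the largest $\theta$ that stays in $\mathcal N_\nu$, and return to STEP 1. (If $dy\,ds=0$, the full step solves the problem.) □

## 3 Size of the flat regions

For a field $h\in\mathbb R^V$ and $X\subset V$, let $H_h(X)=\operatorname{cut}(X,V\setminus X)-h(X)$, where $\operatorname{cut}$ counts the edges between two sets. By (2), $H_{z-t}(X)\ge\sum_{i\in X}(t-\bar x_i)$, with equality for $X=\{\bar x>t\}$. So this level set minimizes $H_{z-t}$.

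Checking edge by edge, for $D\subset X\setminus Y$ we have

$$H_{h'}(X\setminus D)+H_h(Y\cup D)\le H_{h'}(X)+H_h(Y)-(h-h')(D)+2\operatorname{cut}(D,X\setminus(Y\cup D)). \tag{6}$$

The case $h=h'$, $D=X\setminus Y$ is submodularity.

For $U\subset V$, let $\alpha_U(h)$ minimize $H_h$ among the subsets of $U$, and let $\beta_U(h)$ minimize it among the sets containing $V\setminus U$. For our random fields both are almost surely unique. By submodularity, $\alpha_U\subset\beta_U$ and both increase with $h$. When $U$ shrinks, $\alpha_U$ shrinks and $\beta_U$ grows.

Put $\mathcal C_U=\beta_U\setminus\alpha_U$. Every component of $\mathcal C_U$ meets $V\setminus U$, since otherwise (6) would let us add it to $\alpha_U$ at no cost. The function $F_U(h)=H_h(\alpha_U)-H_h(\beta_U)$ is Lipschitz, and its gradient is the indicator of $\mathcal C_U$.

**Lemma 2.** *Let $\varepsilon_0=10^{-5}$. In a graph of degree at most 4, mark vertices at random so that any $j$ given vertices are all marked with probability at most $\varepsilon_0^j$. Fix a vertex and $n\geq1$. With probability at least $1-e^{-n}$, every connected set that contains this vertex and has at least $n$ vertices is less than half marked.*

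**Proof.** There are at most $16^j$ such sets of size $j$. Each is at least half marked with probability at most $2^j\varepsilon_0^{j/2}$. Sum over $j\ge n$. □

**Influence of the boundary.** Write $\eta_i=\Phi(\xi_i)$ with $\xi$ standard Gaussian. For both noise laws, $\Phi'$ is positive, continuous and bounded. Let $|v|$ be the sup norm and $\Lambda(r)=\{v\in V:|v|\le r\}$. Define

$$M(R)=\sup\mathbb E\,|\mathcal C_{\Lambda(3R)}(b+\eta)\cap\Lambda(R)|,$$

where the supremum is over all finite $V\subset\mathbb Z^2$ and all $b\in\mathbb R^V$.

**Lemma 3.** *$M(R)=O(R^{-5})$ as $R$ runs through the powers of 10.*

**Proof.** It suffices to prove, for large $R$, that

$$M(10R)\le C(\log R)^{-1/3}M(R)+CR^{-5}. \tag{7}$$

Let $I=\Lambda(11R)$, $O=V\setminus\Lambda(30R)$ and $U=V\setminus(I\cup O)$. Put $h=b+\eta$ and drop the subscripts $U$ and $h$. Let $\varphi_O$ be the minimum of $H$ over sets containing $O$ and avoiding $I$, and define $\varphi_I$ symmetrically. The *tension*

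$$\mathcal T=\varphi_O+\varphi_I-H(\alpha)-H(\beta)$$

is nonnegative by submodularity, and depends only on the field in $U$.

We identify an integer interval $J=(a,a']$ with the ring $\{v:|v|\in J\}$. Choose $n$ with $R<3^n\le3R$, and let $\mathcal B=(18R,18R+3^n]$. This ring is covered by $O(1)$ boxes of radius $R$ whose triples lie in $U$. Hence

$$\mathfrak m:=\mathbb E|\mathcal C\cap\mathcal B|\le CM(R).$$

A *wall* in $J\subset\mathcal B$ is a set between $\alpha$ and $\beta$ that agrees with $\alpha$ on $\{|v|\le a\}$ and with $\beta$ on $\{|v|>a'\}$. Let $\varphi(J)$ be the least energy of a wall in $J$. Splitting $\mathcal C$ at the best radius in $J$ and using (6), we get $\mathcal T\le CR$ and

$$0\le(a'-a)(\varphi(J)-\varphi_O)\le8|\mathcal C\cap J|. \tag{8}$$

*Scales and cells.* The scales are $\ell=3^j$ with $n/2\le j<n$. Let $K\asymp\log R$ be their number, and put $L=K^{1/6}$.

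At scale $\ell$, divide $\mathcal B$ into rings $J$ of width $3\ell$. Each has an inner, a middle and an outer third, $J^-,J^0,J^+$. Tile the plane by squares of side $W=K\ell$. A *cell* $Q$ is the intersection of a square with some $J^0$, so $|Q|\le4K\ell^2$. Put

$$\zeta_Q=\frac{\xi(Q)}{2\ell\sqrt K},\qquad \delta=\frac1{2\ell L^4},$$

and call $Q$ *tame* if $|\zeta_Q|\le L$. For $0\le t\le\delta$ and any function $G\ge0$, the ratio of Gaussian densities gives

$$\mathbb E[G(\xi-t1_Q);\,Q\text{ tame}]\le5\,\mathbb E\,G(\xi). \tag{9}$$

Call $v$ *regular* if $|\xi_v|\le t_0$, where $\mathbb P(|\xi_v|>t_0)=\varepsilon_0$. Let $\mathcal G$ be the event that:

- every connected subset of $\Lambda(30R)$ with at least $\sqrt R$ pixels is at least half regular;
- $\sum_{Q\ni v}\zeta_Q^2\le CK$ for every $v\in\mathcal B$, the sum running over all scales.

A pixel lies in at most one cell per scale. The covariance of the $\zeta_Q$ at scales $\ell\le\ell'$ is at most $\ell/\ell'$. So the covariance matrix of the terms in this sum has norm at most 2, and $\mathbb E\exp(\sum\zeta_Q^2/8)\le2^{K/2}$. With Lemma 2, this gives $\mathbb P(\mathcal G^c)\le R^{-10}$ for a suitable $C$.

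Finally, let $h^Q=b+\Phi(\xi-\delta1_Q)$, and put

$$S_Q=\beta(h^Q)\setminus\alpha(h)\subset\mathcal C,\qquad g_Q=(h-h^Q)(S_Q).$$

*Step 1: the tension controls the interior* (as in [2]). Write $\Lambda=\Lambda(30R)$. As the field on $I$ goes from $-\infty$ to $+\infty$, $F_\Lambda$ increases from $H(\alpha)-\varphi_O$ to $\varphi_I-H(\beta)$. Therefore

$$\int_{\mathbb R}\ \sum_{v\in I\cap\mathcal C_\Lambda(\xi+t1_I)}\Phi'(\xi_v+t)\,dt\le\mathcal T.$$

The mean of $\xi$ on $I$ has density at most $CR$, and is independent of the remaining Gaussian coordinates. Hence $\mathbb E\sum_{v\in I\cap\mathcal C_\Lambda}\Phi'(\xi_v)\le CR\,\mathbb E\mathcal T$. A component of $\mathcal C_\Lambda\cap I$ that meets $\Lambda(10R)$ has at least $R$ pixels, so on $\mathcal G$ at least half of them are regular. Thus

$$\mathbb E|\mathcal C_\Lambda\cap\Lambda(10R)|\le CR\,\mathbb E\mathcal T+R^{-5}. \tag{10}$$

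*Step 2: the $g_Q$ control the tension.* Fix a ring $J$; the sums below run over its cells. Let $\beta'=\beta(h^Q)$ and $\Delta_Q=F(h)-F(h^Q)$. Using submodularity, then $h\ge h^Q$, then the minimality of $\alpha(h^Q)$,

$$H_h(\alpha\cup\beta')-H_h(\alpha)\le H_h(\beta')-H_h(\alpha\cap\beta')\le H_{h^Q}(\beta')-H_{h^Q}(\alpha\cap\beta')\le-F(h^Q).$$

That is, $H(\alpha\cup S_Q)-H(\beta)\le\Delta_Q$. Among sets containing $I\cup O$, the excess over $H(\beta)$ is subadditive under intersection. So $S=\mathcal C\cap\bigcap_{Q\text{ tame}}S_Q$ satisfies

$$H(\alpha\cup S)-H(\beta)\le\sum_{\rm tame}\Delta_Q.$$

Split $S$ into an inner part containing $I$ and an outer part containing $O$, with the separation inside $J^0$. Components of $S\cap J^0$ that do not cross $J^0$ can be assigned to one side without cutting an edge. Those that cross have at least $\ell\ge\sqrt R$ pixels, and we cut them at the best common radius. On $\mathcal G$, the number of edges cut is at most $C/\ell$ times the number of regular pixels in $S\cap J^0$.

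A regular pixel of $S$ in a tame cell contributes at least $c\delta$ to $g_Q$. Adding $\alpha$ to each part and applying (6), we obtain on $\mathcal G$

$$\mathcal T\le\sum_{\rm tame}\Delta_Q+\frac C{\ell\delta}\sum_{\rm tame}g_Q+\frac C\ell\sum_{\rm not\ tame}|\mathcal C\cap Q|. \tag{11}$$

Integrating the gradient of $F$ and using (9) gives $\mathbb E[\Delta_Q;\text{tame}]\le C\delta\,\mathbb E|\mathcal C\cap Q|$.

*Step 3: the $g_Q$ are paid for by widening the walls.* Let $X^\pm$ be optimal walls in $J^\pm$. Let $\hat Q$ be the part of $J$ within distance $W$ of the square of $Q$. Define $G_Q^+\ge0$ as the largest decrease of energy obtained by adding to $X^+$ a subset of $\mathcal C\cap\hat Q$. Define $G_Q^-$ likewise, by removing such a subset from $X^-$.

These changes produce walls in $J$. The cells fall into 16 classes, within each of which the sets $\hat Q$ are disjoint and non-adjacent, so that the decreases add. Hence

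$$\sum_QG_Q^\pm\le16(\varphi(J^\pm)-\varphi(J)).$$

Now let $D=X^-(h^Q)\setminus X^+(h)$. By monotonicity, $D\subset S_Q\cap J$, and $D$ agrees with $S_Q$ on $J^0$. Let $D_0$ be the part of $D$ within distance $t$ of the square of $Q$. For some $0\le t<W$ we have $\operatorname{cut}(D_0,D\setminus D_0)\le4|\mathcal C\cap\hat Q|/W$. Moving $D_0$ from $X^-(h^Q)$ to $X^+(h)$, (6) gives

$$g_Q\le G_Q^-(\xi-\delta1_Q)+G_Q^+(\xi)+8|\mathcal C\cap\hat Q|/W.$$

Each pixel lies in at most nine sets $\hat Q$. So, by (9),

$$\sum_Q\mathbb E[g_Q;\text{tame}]\le C\,\mathbb E[\varphi(J^-)+\varphi(J^+)-2\varphi(J)]+\frac CW\mathbb E|\mathcal C\cap J|. \tag{12}$$

*Step 4: summation.* Let $A_\ell=\ell\sum\mathbb E[\varphi(J')-\varphi_O]$, summed over the triadic rings $J'$ of width $\ell$. By (8), $0\le A_\ell\le8\mathfrak m$. Since $\varphi(J^0)\ge\varphi(J)$,

$$\ell\sum_J\mathbb E[\varphi(J^-)+\varphi(J^+)-2\varphi(J)]\le A_\ell-A_{3\ell}.$$

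Multiply (11) by $\ell$, sum over $J$, use (12), and average over the $K$ scales. On $\mathcal G$, a pixel lies in at most $CK/L^2$ cells that are not tame. We obtain

$$R\,\mathbb E[\mathcal T;\mathcal G]\le C\Big(\frac{\mathfrak m}{L^4}+\frac{L^4}K\sum_\ell(A_\ell-A_{3\ell})+\frac{L^4\mathfrak m}K+\frac{\mathfrak m}{L^2}\Big)\le\frac{C\mathfrak m}{L^2}.$$

Together with (10) and $\mathcal T\le CR$, this proves (7). □

**All levels at once.** Given $\delta_0>0$, call an edge *flat* if $|\bar x_i-\bar x_j|\le\delta_0$. Let $\operatorname{cl}(X)$ be the set of pixels joined to $X$ by paths of flat edges. A *zone* is a connected component of a set $\{\bar x=t\}$. Summing (2) over a zone $Z$ gives its value:

$$|Z|\,\bar x_Z=z(Z)-\sum_{i\in Z,\ j\notin Z}\operatorname{sign}(\bar x_i-\bar x_j), \tag{13}$$

the last sum being over arcs.

**Proposition 4.** *There are constants $\delta_0,C$ such that, for every $x^*$, with probability at least $1-2/m$:*

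*(i) $|\operatorname{cl}(X)|\le C(|X|+\log m)$ for every connected set $X$;*

*(ii) on every edge, $|\bar x_i-\bar x_j|$ is either zero or at least $m^{-C}$.*

**Proof.** Fix a large constant $R$ with $M(R)\le R^{-4}$. Let $\Lambda_i$ be the box of radius $3R$ around $i$. Let $t_i^-$ and $t_i^+$ be the levels $t$ at which $i$ leaves $\alpha_{\Lambda_i}(z-t)$ and $\beta_{\Lambda_i}(z-t)$. The interval $\mathcal I_i=[t_i^-,t_i^+]$ contains $\bar x_i$ and depends only on the noise in $\Lambda_i$.

A fixed $t$ lies in the interior of $\mathcal I_i$ with probability at most $M(R)$. Each endpoint is a level at which two sets of different sizes have equal energy. The number of such levels, and the density of each, are bounded in terms of $R$. So there is a constant $\varepsilon>0$ with

$$\mathbb P(\operatorname{dist}(t,\mathcal I_i)\le\varepsilon)\le2R^{-4}\quad\text{for all }t.$$

Call $i$ *bad* if $\operatorname{dist}(\mathcal I_i,\mathcal I_j)\le\varepsilon$ for some $j$ with $|i-j|=7R$. These two intervals are independent. If they are within $\varepsilon$, an endpoint of one is within $\varepsilon$ of the other. Hence $i$ is bad with probability at most $CR^{-3}$.

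Tile $V$ by blocks of side $R$, and mark the blocks containing a bad pixel. A block is marked with probability at most $C/R$, and marks more than $22$ blocks apart are independent. So Lemma 2 applies if $R$ is large. With probability at least $1-1/m$, every connected set of at least $3\log m$ blocks is less than half marked.

Take $\delta_0=\varepsilon/(15R)^2$. A pixel joined by flat edges to a pixel at distance $7R$ is then bad. The blocks meeting $\operatorname{cl}(X)$ are connected, and all but $C|X|$ of them are marked. This proves (i).

Under (i), zones have $O(\log m)$ pixels. There are then only $m^{O(1)}$ choices for two adjacent zones and the integers in (13). For each choice, the difference of the two values has density $O(\log m)$. A union bound proves (ii). □

## 4 The upper bound

We first show that the iterates see the jumps of $\bar x$, uniformly in $m$.

**Lemma 5.** *In $\mathcal N_\nu$, if $\mu\le1/4$ then $\|x-\bar x\|_\infty\le C\sqrt\mu\log(1/\mu)$.*

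**Proof.** Let $u=x-\bar x$ and $d=p-\bar p$. Then $u_i+\sum_jd_{ij}=0$ and $|d|\le2$. By (5), $d_{ij}(u_i-u_j)\ge-2\mu/\nu$.

Fix a pixel $o$, and put $a_i=e^{-\sqrt\mu|i-o|}$ and $G_i=e^{u_i/\sqrt\mu}$. Multiply the equation by $a_iG_i$ and sum. With bars denoting averages over the two ends of an edge,

$$\sum_ia_iu_iG_i=-\sum_{\rm edges}d_{ij}\big[\bar a(G_i-G_j)+\bar G(a_i-a_j)\big]\le C\sqrt\mu\sum_ia_iG_i.$$

Thus $\sum_ia_i(u_i/\sqrt\mu-C)G_i\le0$. Every term is at least $-e^Ca_i$, and $\sum a_i\le C'/\mu$. So the term at $o$ is $O(1/\mu)$, which gives the bound on $u_o$. The same argument applies to $-u$. □

**Analysis of one step.** For an edge put $D_{ij}=y_{ij}/s_{ij}+y_{ji}/s_{ji}$. Call a positive weight $a$ on the pixels *admissible* if, on every edge,

$$|a_i-a_j|\le\sqrt{D_{ij}}\,\min(a_i,a_j).$$

For a vector $f$ on arcs, let $\|f\|_a=\sum(a_i+a_j)|f_{ij}|$. The next estimate is of Combes–Thomas type [6].

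**Lemma 6.** *At a point of $\mathcal N_\nu$, let $f=\gamma-ys/\mu$. If $a$ is admissible, then $\|dy\,ds/\mu\|_a\le C\|f^2\|_a$.*

**Proof.** Eliminating $dy$ and $ds$ leaves

$$dx_i-dx_j=D_{ij}dp_{ij}+g_{ij},\qquad dx_i+\sum_jdp_{ij}=0,$$

where $g_{ij}=\mu(f_{ij}/s_{ij}-f_{ji}/s_{ji})$. Multiply the second equation by $a_idx_i$ and sum:

$$\sum_i a_i\,dx_i^2+\sum_{\rm edges}\bar a\,(D\,dp^2+g\,dp)=-\sum_{\rm edges}(a_i-a_j)\,dp_{ij}\,\frac{dx_i+dx_j}2.$$

By admissibility, and since degrees are at most 4, the right side is at most $\frac12\sum\bar aD\,dp^2+\sum a\,dx^2$. Cauchy–Schwarz then gives $\sum\bar aD\,dp^2\le4\sum\bar ag^2/D$.

On both arcs of an edge, $D\ge\nu\mu/s^2$. Hence $g^2/D\le C\mu(f_{ij}^2+f_{ji}^2)$ and $(dp/s)^2\le D\,dp^2/(\nu\mu)$. The claim follows from

$$|dy\,ds|/\mu\le|f|\,|dp/s|+\nu^{-1}(dp/s)^2.\qquad\square$$

**Lemma 7.** *Assume Proposition 4(i). There are a constant $\mu_*\in(0,1/4]$ and, for each pixel $o$, two weights equal to 1 at $o$ such that:*

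- *the first has sum at most $C$ and is admissible at all points of $\mathcal N_\nu$ with $\mu\ge\mu_*$;*
- *the second has sum at most $C\log m$ and is admissible at all points of $\mathcal N_\nu$ with $\mu\le\mu_*$.*

**Proof.** Let $n(i)$ be the least number of non-flat edges on a path from $o$ to $i$. The set $\{n\le j+1\}$ is the closure of the union of $\{n\le j\}$ and its neighbours. By induction, $|\{n\le j\}|\le C_1^{j+1}\log m$ for a constant $C_1\geq 1$. Take $a_i=(2C_1)^{-n(i)}$ as the second weight.

This weight is constant along flat edges. On a non-flat edge, Lemma 5 gives $\max(y_{ij},y_{ji})\ge\delta_0/2$ if $\mu\le\mu_*$ and $\mu_*$ is small. Then $D\ge\nu\delta_0^2/(4\mu_*)\ge4C_1^2$, after decreasing $\mu_*$ if needed.

For $\mu\ge\mu_*$, one of the two slacks of each edge is at most 1, so $D\ge\nu\mu_*$. Take $a_i=(1+\sqrt{\nu\mu_*})^{-|i-o|}$ as the first weight. □

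**Theorem 8.** *Fix the noise law and $\nu$, and let $c_0$ be small enough. There are constants $C$ and $b\ge1$ such that, for every $x^*$, the following hold with probability at least $1-2/m$. Here $\mu_0>\mu_\infty$ is the initial value of $\mu$.*

*(i) (SS) is a run, and stops within $1+C\sqrt{\log m}\,\log(\mu_0/\mu_\infty)$ steps.*

*(ii) From any point of $\mathcal N_\nu$, (PCIP) stops within $1+C\log m\,\log(\mu_0/\mu_\infty)$ iterations.*

*(iii) At any point of $\mathcal N_\nu$ with $\mu\le m^{-b}$, the edges with $\bar x_i=\bar x_j$ are exactly those with $|x_i-x_j|\le\mu^{1/4}$. On the other edges, $x_i-x_j$ has the sign of $\bar x_i-\bar x_j$. Thus (13) gives $\bar x$ exactly.*

**Proof.** We work on the event of Proposition 4.

(i) Let $r=ys/\mu-1$. Then $f=-\tau-r$ and, by (3), $r^+=dy\,ds/(\gamma\mu)$. Initially $\|r\|_\infty\le\tau$ and $\mu\geq1$.

While $\mu\ge\mu_*$, Lemma 6 with the first weights gives $\|r^+\|_\infty\le C(\tau+\|r\|_\infty)^2$. So every step in this phase ends with $\|r\|_\infty\le4C\tau^2\le\tau$.

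Afterwards, let $\varrho$ be the maximum of $\|r\|_a$ over the second weights, which do not depend on the iterate. We have $\|r\|_\infty\le\varrho$. On entering this phase, $\varrho\le C\tau^2\log m=Cc_0^2$. Lemma 6 gives

$$\varrho^+\le C(\tau^2\log m+\varrho^2)=C(c_0^2+\varrho^2).$$

So $\varrho\le c_0\le1-\nu$ persists if $c_0$ is small. In both phases $y$ and $s$ stay positive: at a fraction $t$ of the step their product is $(1-t)ys+t\gamma\mu(1+tr^+)>0$. Each step multiplies $\mu$ by $1-\tau$.

(ii) By Lemmas 6 and 7, $\|dy\,ds\|_\infty\le C\mu\log m$ throughout $\mathcal N_\nu$. So the corrector has $\theta\ge c/\log m$. By (3), it leaves $ys/\mu$ inside $[\nu,1/\nu]$, at distance at least $\theta(1-\nu)/2$ from the endpoints. A predictor with stepsize $\theta'$ changes $ys/\mu$ by $\theta'^2dy\,ds/((1-\theta')\mu)$. Hence it can take $\theta'\ge c/\log m$.

(iii) This follows from Lemma 5 and Proposition 4(ii). □

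The proof of (i) is the classical short-step argument, with the dimension replaced by the size $\log m$ of the largest flat region. We show next that its square root cannot be avoided.

## 5 The lower bound

In this section one of the following holds.

**(G)** The noise is Gaussian and $\|x^*\|_\infty$ is bounded by a constant.

**(U)** The noise is uniform and $x^*$ is the image specified in the proof of Lemma 10, which satisfies $\|x^*\|_\infty\le16$.

Let $a\le1/6$ be a small positive constant, $\omega=m^{-a}$ and $k=\lfloor\log(1/\omega)\rfloor$.

**Definition 9.** Consider a translate, away from the border of $V$, of the three rows

$$G_1=\{1,\dots,k\}\times\{0\},\qquad G_2=\{1,\dots,k\}\times\{1\},\qquad G_3=\{k+1,\dots,2k\}\times\{0\}.$$

Let $G$ be their union, and call its outside neighbours the *frame*. The $k$ arcs from $G_2$ to $G_1$ are the *rungs*. The single arc from $G_3$ to $G_1$ is the *link*.

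For $\rho\in[0,\omega]$, $G$ is a *$\rho$-trap* if $z\ge15$ on the frame and

$$z_i=\tau_l+\sum_jp^0_{ij}\qquad(i\in G_l,\ l=1,2,3),$$

where:

- $|\tau_1|$, $|\tau_2|$ and $|\tau_3+\rho|$ are at most $\omega^6$;
- $p^0$ is antisymmetric, equals $1$ on the rungs and the link, and equals $-1$ on arcs from $G$ to the frame;
- $|p^0|\le1/2$ on arcs within a row. □

As $\mu$ decreases, the level of $G_1$ rises like $-\sqrt{\mu/2}$. It meets the level $-\rho$ of $G_3$ at $\mu\approx2\rho^2$. The slack of the link then grows by a large factor while $\mu$ changes by a relative amount of order $k^{-1/2}$.

**Lemma 10.** *If $a$ is small enough then, with probability at least $1-1/m$, there is a $\rho$-trap for every $\rho\in[0,\omega]$.*

**Proof.** Choose $cm/k$ disjoint translates of $G$ with its frame. In case (U), let $x^*$ be $16$ on the frames. On each copy of $G$, let it be $\sum_jp^0_{ij}$ with $p^0=0$ within rows, and let it be $0$ elsewhere.

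The map from $(\tau_1,\tau_2,\tau_3)$ and the values of $p^0$ within rows to $z|_G$ is affine, with determinant $\pm k^3$. Restrict those values of $p^0$ to $|p^0|\le\min(\sigma,1)/4$. In both cases, each $z_i$ has density at least $c$ on the resulting range, and each frame pixel has $z_i\ge15$ with probability at least $c$.

So a given translate is a $\rho$-trap, even with tolerance $\omega^6/2$, with probability at least $e^{-Ck}\omega^{18}$. This exceeds $m^{-1/2}$ for small $a$. The translates are independent. Conclude by a union bound over a net of values of $\rho$ with spacing $\omega^6$. □

**Reduction to two variables.** In a trap, write $(y_j,r_j)$ for the pair $(y,s)$ on rung $j$, and $(y_*,s_*)$ for the pair on the link. Let $r$ be the mean of the $r_j$, and put

$$S=\frac{s_*}{4k},\qquad R=r+S.$$

**Lemma 11.** *Consider a $\rho$-trap and a point of $\mathcal N_\nu$ with $\mu\le\omega$. Let $\hat\mu=\max(\mu,\omega^6)$.*

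*(i) The $x_i$ for $i\in G$, the $r_j$ and $s_*$ are all $O(k^{3/2}(\sqrt{\hat\mu}+\rho))$.*

*(ii) $y_j=2(R+S)+O(k\hat\mu)$ for every $j$, and $y_*=R-\rho+7S+O(k\hat\mu)$.*

*(iii) If $\mu\ge\omega^6$, the mean of the $y_jr_j$ is $2(R^2-S^2)+o(\mu/k)$. In particular $R\ge c\sqrt\mu$.*

*(iv) If in addition $R-\rho\ge wR$ for some $w\in[k^{-1/2},1]$, then $S\le CR/(kw)$ and $R\asymp\sqrt\mu$.*

**Proof.** Since $|x_i-z_i|\le4$, we have $|x|\le9$ on $G$ and $x\ge11$ on the frame. Let $d=p-p^0$. On an arc $ij$ from $G$ to the frame, $d_{ij}=s_{ji}=O(\mu)$. On rung $j$, $d=-r_j$, and on the link, $d=-s_*$. By (2),

$$x_i-\tau_l+\sum_jd_{ij}=0\qquad(i\in G_l). \tag{14}$$

Multiply by $x_i$ and sum over $G$. By (5), $d_{ij}(x_i-x_j)\ge-2\mu/\nu$ on the edges inside $G$. Hence $\sum_Gx_i^2\le Ck(\hat\mu+\rho^2)$.

Summing (14) over each row shows that the row means of $x$ are, up to $O(\mu)$,

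$$\tau_1-r-s_*/k,\qquad\tau_2+r,\qquad\tau_3+s_*/k.$$

This bounds $r$ and $s_*$, and proves (i).

Summing (14) over initial segments of the rows gives $d=o(1)$ within rows. There $|p|\le3/4$, so both $y$-variables are $O(\mu)$. Thus $x$ is constant on each row up to $O(k\mu)$. The arcs opposite to the rungs and to the link have $s\ge1$, hence $y=O(\mu)$. So $y_j$ and $y_*$ are differences of row means up to $O(k\mu)$, which is (ii).

Statement (iii) follows from (ii), since $r=R-S$ and $k^2r=o(1)$. For (iv), statement (ii) gives $y_*\ge wR/2$. So $S\le C\mu/(kwR)\le CR/(kw)=o(R)$, and (iii) gives $R\asymp\sqrt\mu$. □

The next lemma says that, before the bend, $R$ follows a damped form of Heron's iteration for a square root.

**Lemma 12.** *Consider a Newton step within $\mathcal N_\nu$, from a point that satisfies the hypotheses of Lemma 11(iv). Then $S^+\le CS$, $\mu^+\ge c\mu$, and*

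$$\log R^+=\log\Psi(R)+O((kw)^{-2}),\qquad\Psi(R)=\Big(1-\frac\theta2\Big)R+\frac{\theta\gamma\mu}{4R}.$$

*On any range $R\asymp\sqrt\mu$, the map $\log R\mapsto\log\Psi(R)$ is $(1-c\theta\gamma)$-Lipschitz.*

**Proof.** By (4), $S^+\le CS$ and $r^+\le Cr$. Also by (4),

$$y_jr_j^++r_jy_j^+=(2-\theta)y_jr_j+\theta\gamma\mu.$$

Average over $j$ and apply Lemma 11(ii) at both points:

$$4(RR^+-SS^+)=2(2-\theta)(R^2-S^2)+\theta\gamma\mu+O(k\mu R).$$

Hence $R^+=\Psi(R)+O(S^2/R+k\mu)$. Since $\Psi(R)\ge R/2$, the logarithmic estimate follows. Moreover $R^+\ge R/3$ and $S^+=o(R)$, so the new rung products have mean at least $c\mu$. This gives $\mu^+\ge c\mu$.

Finally, call the two terms of $\Psi$ $A$ and $B$. The logarithmic derivative is $(A-B)/(A+B)$, where $A\asymp R$ and $B\asymp\theta\gamma R$. □

A method in a wide neighbourhood might hope to use its off-centre freedom to pass many bends in one step. The proof below rules this out. A fast run must recentre often, and recentring puts all traps in the same state.

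**Theorem 13.** *Assume (G) or (U), and fix $\nu$. With probability at least $1-1/m$, every run from $\mu\ge1$ to $\mu\le1/m$ has at least $c\log^{3/2}m$ steps.*

**Proof.** Work on the event of Lemma 10. We choose large constants $K$ and $L$, and then a small constant $c_1\leq 1$. Put $w=L/\sqrt k$. Suppose that a run has $T\le c_1k^{3/2}$ steps. Let $R^0_n$ be the value of $R$ in a $0$-trap at iterate $n$.

*Entering the range.* Let $n_0$ be the first index with $\mu\le\omega$. At the previous iterate, both variables of a rung are at least $c\omega$. Indeed, $r_j\le2$ gives $y_j\ge\nu\mu/2$. Also, either $r_j\ge1$, or $y_j\le18+\mu/\nu$ and so $r_j\ge c\omega$.

By (4), one of the two variables is still at least $c\omega$ at $n_0$. Lemma 11(i) and (ii) for the $0$-trap then give $\mu_{n_0}\ge\omega^3$. From then on, as long as $\mu\ge\omega^6$, Lemma 12 applies to the $0$-trap with $w=1$. Hence $R_n^0\asymp\sqrt{\mu_n}$ and $\mu_{n+1}\ge c\mu_n$. The running minimum $M_n=\min_{n_0\le j\le n}R^0_j$ also satisfies $M_n\asymp\sqrt{\mu_n}$.

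*A long step.* By pigeonhole, some interval $(\bar\mu/K^3,\bar\mu]\subset[\omega^5,\omega^4]$ contains the values $\mu_n$ of at most $T'=C(K)c_1\sqrt k$ iterates. Take $c_1$ so small that $T'\le\min(\sqrt k,1/(8w))$.

Let $n_1,n_2,n_3$ be the first indices at which $\mu$ is at most $\bar\mu$, $\bar\mu/K$ and $\bar\mu/K^2$. For large $K$, all three lie in this interval and $M_{n_3}\le M_{n_2}/e$. So there is $n\in[n_2,n_3)$ with $R^0_{n+1}\le e^{-8w}M_n$.

Put $\rho=e^{-4w}M_n\le C\sqrt{\bar\mu/K}\le\omega$. Let $R_j,S_j$ refer to a $\rho$-trap at iterate $j$, and let $e_j=\log(R_j/R_j^0)$.

*The run recentres.* Let $\Delta_j=\log(\mu_j/\mu_{j+1})\le C$ and $v_j=\log(R_j^0/\sqrt{\mu_j})=O(1)$. We have $1-\theta_j/2=(1+e^{-\Delta_j})/2-\theta_j\gamma_j/2$. So Lemma 12 gives

$$v_{j+1}-v_j\ge\log\cosh(\Delta_j/2)-\theta_j\gamma_j-C/k^2.$$

Sum over $n_0\le j<n_1$. These $\Delta_j$ add up to at least $k$, so $\sum\Delta_j^2\ge k^2/T\ge\sqrt k$. Therefore

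$$\sum_{n_0\le j<n_1}\theta_j\gamma_j\ge c\sqrt k-C.$$

*The two traps agree.* For $n_0\le j<n_1$, Lemma 11(iii) gives $R_j\ge c\sqrt{\bar\mu}\ge2\rho$, if $K$ is large. Lemma 12 then applies to both traps, and

$$|e_{j+1}|\le(1-c\theta_j\gamma_j)|e_j|+C/k^2.$$

Since $|e_{n_0}|\le C$, we get $|e_{n_1}|\le Ce^{-c\sqrt k}+CT/k^2\le C/\sqrt k$.

Now let $n_1\le j\le n$ and suppose $|e_j|\le w$. Then $R_j\ge e^{-w}M_n=e^{3w}\rho$, so $R_j-\rho\ge wR_j$. Lemma 12 gives $|e_{j+1}|\le|e_j|+C/(L^2k)$. There are at most $\sqrt k$ such steps. For large $L$, induction yields $|e_j|\le C/\sqrt k\le w$ up to $j=n+1$.

*Contradiction.* We now have $R_{n+1}\le e^{-3w}\rho$. Since $y_*>0$ and $\mu_n\asymp\rho^2$, Lemma 11(ii) forces $7S_{n+1}\ge w\rho$. On the other hand,

$$S_{n+1}\le CS_n\le CR_n/(kw)\le C\rho/(kw).$$

Thus $L^2=kw^2\le C$, with $C$ independent of $L$. This is false for large $L$. □

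The same traps also stop methods with arbitrary search directions, provided they stay close to the central path.

**Corollary 14.** *Assume (G) or (U), and fix $\nu$ and $\kappa\ge1$. With probability at least $1-1/m$, the following holds. Suppose a polygonal curve in $\mathcal N_\nu$ goes from $\mu\ge1$ to $\mu\le1/m$, and each slack stays within a factor $\kappa$ of its central value at the same $\mu$. Then the curve has at least $c(\kappa)\log^{3/2}m$ segments.*

**Proof.** Let $w=L/\sqrt k$. Suppose that one segment covers a range $[2\rho^2e^{-8w},2\rho^2e^{8w}]\subset[\omega^5,\omega^4]$, and consider the central points in a $\rho$-trap.

At the upper end, Lemma 11(iii) gives $R\ge e^{3w}\rho$, so $S\le C\rho/(kw)$. At the lower end, either $S\ge w\rho$, or (iii) gives $R\le e^{-3w}\rho$ and then (ii) gives $7S\ge w\rho$. So along the segment, $s_*$ grows by a factor of at least $cL^2/\kappa^2$.

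But take two points of the segment with $\mu'>\mu''$. At their midpoint, $y'_*s''_*/4\le\mu'/\nu$, whence $s''_*/s'_*\le4/\nu^2$. For large $L$ this is a contradiction. Hence at least $k/(16w)$ segments are needed to cover $[\omega^5,\omega^4]$. □

We can now put the two bounds together.

**Theorem 15.** *Assume (G) or (U), fix $\nu$, and fix $b'\ge b$, with $b$ from Theorem 8. With probability $1-O(1/m)$, the least number of steps in a run from $\mu\ge1$ to $\mu\le m^{-b'}$ is $\Theta(\log^{3/2}m)$. Algorithm (SS) attains this order, and its last iterate rounds to the exact solution of (1).*

**Proof.** With probability $1-O(1/m)$ we have $\|z\|_\infty\le m$, so $\log\mu_0=O(\log m)$ in (SS). Apply Theorems 8 and 13. □

## 6 Concluding remarks

At a fixed noise level, the exponent $3/2$ has two sources. There are about $\log m$ scales of $\mu$ at which some pixels are nearly degenerate. At each of them, a nearly flat region of about $\log m$ pixels forces about $\sqrt{\log m}$ steps.

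The results have limits. The constants depend on $\sigma/\lambda$ and we have not estimated them, so the theorems give no numerical prediction for a particular image size. Weights $\lambda$ that grow with $N$ are not covered; in the notation of [12], where $\lambda=N/\alpha$, our regime has $\alpha$ proportional to $N$. The lower bounds concern feasible points and two-sided neighbourhoods. For (PCIP) itself, under (G) or (U) and with $1\le\mu_0\le m^{O(1)}$, the number of iterations needed to reach $\mu\le m^{-b}$ is located only between $c\log^{3/2}m$ and $C\log^2m$.

## References

[1] M. Aizenman, M. Harel and R. Peled. Exponential decay of correlations in the 2D random field Ising model. *J. Stat. Phys.* 180, 2020.

[2] M. Aizenman and R. Peled. A power-law upper bound on the correlations in the 2D random field Ising model. *Comm. Math. Phys.* 372, 2019.

[3] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.* 2, 2018.

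[4] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810.

[5] A. Chambolle. Total variation minimization and a class of binary MRF models. *Proc. EMMCVPR*, 2005.

[6] J.-M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[7] J. Ding and J. Xia. Exponential decay of correlations in the two-dimensional random field Ising model. *Invent. Math.* 224, 2021.

[8] J. Dunagan, D. A. Spielman and S.-H. Teng. Smoothed analysis of condition numbers and complexity implications for linear programming. *Math. Programming* 126, 2011.

[9] D. S. Hochbaum. An efficient algorithm for image segmentation, Markov random fields and related problems. *J. ACM* 48, 2001.

[10] M. Kojima, S. Mizuno and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Math. Programming* 44, 1989.

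[11] S. Mizuno, M. J. Todd and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.* 18, 1993.

[12] C. Pola and C. A. Sagastizábal. An infeasible predictor-corrector interior point method applied to image denoising. INRIA Research Report 3205, 1997.

[13] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.* 62, 1996.
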